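# A SHORT PROOF OF THE ERROR BOUND FOR KERNEL REGRESSION WITH MIXED BERKSON AND CLASSICAL ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Carroll, Delaigle and Hall (2007) bounded the error of a kernel regression estimator when the covariate is subject to both Berkson and classical errors, with known ordinary-smooth distributions. We give a short proof that needs neither an expansion of the estimator nor pointwise decay estimates for its kernels. The proof uses weaker assumptions and removes a logarithmic factor in a boundary case. The original bound is recovered as stated whenever the envelope of the regression function stays bounded, and also whenever the bias of the design density estimator is suitably small. If the envelope grows with sample size, the original statement can fail. We give a counterexample, and prove a bound with one additional bias term that holds for every envelope.

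**Keywords**: Berkson errors, Carlson's inequality, Deconvolution, Errors in variables, Kernel method, Ridge parameter.

**Short Title**: Error Bound for Regression with Mixed Errors

# 1 INTRODUCTION

We study the estimation of a function $g$ from $n$ independent copies $(W_j,Y_j)$ of a pair $(W,Y)$ satisfying

$$Y=g(X)+\eta,\qquad X=L+U_B,\qquad W=L+U_C. \tag{1.1}$$

Here $L$, $U_B$, $U_C$ and $\eta$ are independent, $E\eta=0$ and $E\eta^2<\infty$. The density $f_L$ of $L$ is unknown. The densities $f_B$ of the Berkson error $U_B$ and $f_C$ of the classical error $U_C$ are known. Models of this kind arise in radiation epidemiology (Reeves et al., 1998; Mallick et al., 2002).

Nonparametric methods were developed for purely classical errors by Fan and Truong (1993), and for purely Berkson errors by Delaigle, Hall and Qiu (2006). For the mixed model, Carroll, Delaigle and Hall (2007), hereafter CDH, proposed a kernel estimator, and Yin et al. (2013) proposed a different estimator based on Tikhonov regularization. Our subject is the main result of CDH, their Theorem 4.1.

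The only earlier proof that we know is that of CDH. It expands a ratio to second order, corrects for truncation of the denominator, and bounds four resulting terms. It also derives pointwise decay rates for two kernels, and evaluates a tail integral over several ranges and in separate cases. We replace the expansion by the product of two elementary inequalities. We replace the decay rates and the tail calculation by a single moment bound for the Berkson kernel.

The tools are classical. Algebraic inequalities for random ratios appear in Collomb (1977) and Doukhan and Lang (2009, Lemma 2), and Comte and Taupin (2007) bound the risk of an errors-in-variables ratio estimator by the risks of its numerator and denominator. Bounding an $L_1$ norm through the Cauchy–Schwarz inequality and Plancherel's identity is the device behind the inequalities of Carlson (1934) and Beurling; see Barza et al. (1998). Dedecker et al. (2015) use it in deconvolution. Our variance calculation is the standard one (e.g. Stefanski and Carroll, 1990). What we add is a combination of these tools that shortens the proof, together with a correction to the statement.

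The correction matters only when the envelope $\lambda$ of $g$ is unbounded as $n$ increases. CDH allow this, but in that generality their bound is false, because it omits a contribution from the bias in estimating $f_L$. The rates of convergence that they deduce are not affected by the omission.

Section 2 recalls the estimator. Section 3 states the bound and compares it with that of CDH, and Section 4 proves it. The counterexample is verified in an appendix.

# 2 KERNEL METHOD

Write $\phi^{\rm Ft}(t)=\int e^{itx}\phi(x)\,dx$, let $f_{-B}$ be the density of $-U_B$, and let $*$ denote convolution. Put

$$a(\ell)=E(Y\,|\,L=\ell)=(g*f_{-B})(\ell),\qquad b=af_L.$$

Given a real kernel $K$, define, for $Z=C$ or $-B$,

$$K_Z(x\,|\,h)=\frac1{2\pi}\int e^{-itx}\,\frac{K^{\rm Ft}(t)}{f_Z^{\rm Ft}(t/h)}\,dt.$$

We keep the labels $h_1$ and $h_3$ that CDH use for the bandwidths; as in their theorem, $h_2=h_1$. From now on $K_C=K_C(\cdot\,|\,h_1)$ and $K_{-B}=K_{-B}(\cdot\,|\,h_3)$. Let

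$$\widehat f_L(u)=\frac1{nh_1}\sum_{j=1}^nK_C\Big(\frac{u-W_j}{h_1}\Big),\qquad \widehat b(u)=\frac1{nh_1}\sum_{j=1}^nY_j\,K_C\Big(\frac{u-W_j}{h_1}\Big).$$

With a ridge parameter $\rho>0$, the estimators of $a$ and $g$ are

$$\widehat a=\frac{\widehat b}{\max(\widehat f_L,0)+\rho},\qquad \widehat g(x)=\int\widehat a(x-h_3y)\,K_{-B}(y)\,dy. \tag{2.1}$$

# 3 THEORETICAL PROPERTIES

## 3.1 Notation and Assumptions

The kernel and the distributions of $L$, $U_B$, $U_C$ and $\eta$ are fixed. The function $g$ may change with $n$, provided that

$$\|g\|_\infty\le\lambda,\qquad\text{where }\lambda=\lambda(n)\ge1. \tag{3.1}$$

Let $\mathcal R$ be a compact set. Of the design density we require that:

> (a) $f_L$ is bounded; (b) $f_L$ is bounded away from zero on a neighbourhood of $\mathcal R$; and (c) $f_L(x)\ge C_1(1+|x|)^{-\xi}$ for all $x$, where $C_1>0$ and $0<\xi\le\infty$. (3.2)

Part (c) is void if $\xi=\infty$. Of the errors and the kernel we require that, for constants $\alpha,\beta,C_2>0$, an integer $m\ge1$, and all $s\ge1$ and $|t|\le1$:

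> (a) $|f_C^{\rm Ft}(st)^{-1}|\le C_2s^\alpha$; (b) $|(d/dt)^jf_{-B}^{\rm Ft}(st)^{-1}|\le C_2s^\beta$ for $0\le j\le m+1$; and (c) $K^{\rm Ft}$ has $m+1$ bounded derivatives on the real line, is zero outside $[-1,1]$, and equals 1 at the origin. (3.3)

These conditions follow from (4.4)–(4.6) of CDH, with $m$ equal to their integer $\beta+\gamma$. Only (3.3)(a) and (b) need checking. Reading their $1+st$ as $1+s|t|$, they bound the quantity in (a) by a multiple of $(1+s|t|)^\alpha$. They bound the derivative in (b) by a multiple of $s^j(1+s|t|)^{\beta-j}$ if $j\le\beta$, and of $s^{\lfloor\beta\rfloor}$ if $j>\beta$. Both are $O(s^\beta)$. We do not need their further assumptions that $\int|g|\le\lambda$, that $\alpha,\beta>1$, or that $1/f_C^{\rm Ft}$ is differentiable.

Define $\text{bias}_f=E\widehat f_L-f_L$, $\text{bias}_b=E\widehat b-b$ and

$$\text{bias}_g(x)=\int K(u)\,g(x-h_3u)\,du-g(x).$$

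The last of these is the form of $\text{bias}_g$ given at (4.10) of CDH. Finally, put

$$\delta=\lambda^{-1}\max\big(\|\text{bias}_b\|_\infty,\|\text{bias}_f\|_\infty\big)+\big(nh_1^{2\alpha+1}\big)^{-1/2},\qquad \delta_*=\delta+\|\text{bias}_f\|_\infty.$$

The quantity $\delta$ is that of CDH. Note that $\|\text{bias}_f\|_\infty\le\lambda\delta$.

## 3.2 Properties in the Mixed Error Case

**Theorem 3.1.** *Assume* (1.1) *and* (3.1)–(3.3), *let* $0<h_1,h_3\le B_1$ *and* $\rho>0$, *and put* $\theta=\min(1,m/\xi)$. *Then*

$$\sup_{x\in\mathcal R}E\big|\widehat g(x)-g(x)-\text{bias}_g(x)\big|\le B_2\,\lambda\,\big(\rho+\rho^{-1}\delta_*^2\big)\,h_3^{-\beta}\,\big(1+h_3^m\rho^{\theta-1}\big), \tag{3.4}$$

*where* $B_2$ *does not depend on* $n$, $h_1$, $h_3$, $\rho$, $g$ *or* $\lambda$.

**Corollary 3.2.** *Suppose in addition that, for a constant* $B_3$, *either* $\lambda\le B_3$ *or, more generally,* $\|\text{bias}_f\|_\infty\le B_3(\rho+\delta)$. *Then, with* $B_4$ *depending only on* $B_2$ *and* $B_3$,

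$$\sup_{x\in\mathcal R}E\big|\widehat g(x)-g(x)-\text{bias}_g(x)\big|\le B_4\,\lambda\,\big(\rho+\delta+\rho^{-1}\delta^2\big)\,h_3^{-\beta}\times\begin{cases}1+h_3^m\rho^{m/\xi-1}&\text{if }m<\xi\\ 1+h_3^m&\text{if }m\ge\xi.\end{cases} \tag{3.5}$$

The corollary follows on substituting $\delta_*\le(1+B_3)(\rho+\delta)$ into (3.4). Inequality (3.5) is the conclusion of Theorem 4.1 of CDH. It also covers the case $m=\xi$, where they include an extra factor $\log n$.

To see the resulting rate, let $\lambda$ be bounded. Suppose that $\text{bias}_f$ and $\text{bias}_b$ are uniformly $O(h_1^k)$, that $\text{bias}_g$ is $O(h_3^k)$ uniformly on $\mathcal R$, and that $m\ge(1-\theta)(k+\beta)$. Taking $h_1\asymp n^{-1/(2\alpha+2k+1)}$, $\rho\asymp h_1^k$ and $h_3\asymp\rho^{1/(k+\beta)}$ gives the rate obtained by CDH:

$$\sup_{x\in\mathcal R}E|\widehat g(x)-g(x)|=O\big(n^{-k^2/\{(2\alpha+2k+1)(k+\beta)\}}\big).$$

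## 3.3 Discussion of the Case of Unbounded $\lambda$

CDH state (3.5) without the additional hypothesis of Corollary 3.2. Their inequality (6.4) includes the bound $a^2E(\widehat f_L-f_L)^2\le\text{const.}\,\lambda^2\delta^2$. Where $|a|$ is of size $\lambda$, this requires $\text{bias}_f=O(\delta)$, whereas the definition of $\delta$ gives only $O(\lambda\delta)$. Replacing $\delta$ by $\delta_*$ repairs that step. The next result shows that the statement itself, and not just its proof, must be changed.

**Proposition 3.3.** *There is an instance of* (1.1) *satisfying all the assumptions of Theorem 4.1 of CDH, with* $\lambda\asymp n^{1/2}$, $\rho=n^{-1/2}$ *and* $h_1=h_3=1$, *in which the left-hand side of* (3.5) *diverges as* $n\to\infty$ *while the right-hand side stays bounded.*

The correction does not affect the rates derived by CDH, including those for unbounded $g$. With their choice of $h_1$ and their smoothness condition on $f_L$,

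$$\|\text{bias}_f\|_\infty=O(h_1^k)=O\big\{(nh_1^{2\alpha+1})^{-1/2}\big\}=O(\delta),$$

so Corollary 3.2 applies whatever the size of $\lambda$.

# 4 PROOF OF THEOREM 3.1

We write $C$ for positive constants that do not depend on $n$, $h_1$, $h_3$, $\rho$, $g$ or $\lambda$. If $B_1>1$, the chain rule and the case $s=1$ extend (3.3)(a) and (b) to $s\ge1/B_1$, with a larger constant.

**The ratio.** Fix $u$, and omit it from the notation. Put

$$\tilde f_L=\max(\widehat f_L,0)+\rho,\qquad D=|\widehat f_L-f_L|+\lambda^{-1}|\widehat b-af_L|.$$

Since $f_L\ge0$, we have $|\max(\widehat f_L,0)-f_L|\le|\widehat f_L-f_L|$. As $|a|\le\lambda$ and $\tilde f_L\ge\rho$, it follows that

$$|\widehat b-a\tilde f_L|\le\lambda(\rho+D),\qquad f_L+\rho\le\tilde f_L+D\le\tilde f_L\,\frac{\rho+D}{\rho}.$$

Multiplying these two inequalities and dividing by $\tilde f_L$ gives

$$(f_L+\rho)\,|\widehat a-a|\le\lambda\rho^{-1}(\rho+D)^2\le2\lambda\big(\rho+\rho^{-1}D^2\big). \tag{4.1}$$

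By Plancherel's identity and (3.3)(a) and (c), $\int K_C^2\le Ch_1^{-2\alpha}$. The density of $W$ is at most $\|f_L\|_\infty$, and $E(Y^2\,|\,W)\le\lambda^2+E\eta^2\le C\lambda^2$. Hence

$$\text{var}\,\widehat b(u)\le\frac1{nh_1^2}\,E\Big\{Y^2K_C\Big(\frac{u-W}{h_1}\Big)^2\Big\}\le\frac{C\lambda^2}{nh_1^{2\alpha+1}}. \tag{4.2}$$

The same bound holds for $\widehat f_L$, with $Y$ and $\lambda$ replaced by 1. Adding the squared biases gives $ED^2\le C\delta_*^2$. So, by (4.1), for every $u$,

$$E|\widehat a(u)-a(u)|\le\frac{C\lambda\,(\rho+\rho^{-1}\delta_*^2)}{f_L(u)+\rho}. \tag{4.3}$$

**The denominator.** For all $x\in\mathcal R$ and all real $v$,

$$\frac1{f_L(x-v)+\rho}\le C\big(1+|v|^m\rho^{\theta-1}\big). \tag{4.4}$$

Indeed, by (3.2)(b) there is a fixed $\epsilon>0$ such that the left-hand side is bounded for $|v|\le\epsilon$. For $|v|>\epsilon$ we have $1+|x-v|\le C|v|$, so (3.2)(c) and $\xi\theta\le m$ give

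$$f_L(x-v)+\rho\ge f_L(x-v)^\theta\rho^{1-\theta}\ge C^{-1}|v|^{-m}\rho^{1-\theta}.$$

If $\xi=\infty$, then $\theta=0$ and the last bound is immediate.

**The kernel.** The function $\phi(t)=K^{\rm Ft}(t)/f_{-B}^{\rm Ft}(t/h_3)$ vanishes outside $[-1,1]$. By (3.3) and Leibniz's rule, its derivatives of orders $0,\ldots,m+1$ are bounded by $Ch_3^{-\beta}$. Since $(1+|y|^m)^2/(1+y^{2m+2})$ is integrable, the Cauchy–Schwarz inequality and Plancherel's identity give

$$\Big\{\int(1+|y|^m)\,|K_{-B}(y)|\,dy\Big\}^2\le C\int(1+y^{2m+2})\,K_{-B}(y)^2\,dy=\frac C{2\pi}\int\big(|\phi|^2+|\phi^{(m+1)}|^2\big)\le Ch_3^{-2\beta}. \tag{4.5}$$

In particular $K_{-B}$ is integrable. The same argument with $\phi=K^{\rm Ft}$ shows that $K$ is integrable.

**Conclusion.** The integrable functions $h_3^{-1}K_{-B}(\cdot/h_3)*f_{-B}$ and $h_3^{-1}K(\cdot/h_3)$ have the same Fourier transform. Convolving each with the bounded function $g$, we obtain

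$$\int a(x-h_3y)\,K_{-B}(y)\,dy=g(x)+\text{bias}_g(x). \tag{4.6}$$

Subtract this from (2.1), and apply (4.3) and then (4.4) with $v=h_3y$. For $x\in\mathcal R$,

$$\begin{aligned}E\big|\widehat g(x)-g(x)-\text{bias}_g(x)\big|&\le\int E\big|(\widehat a-a)(x-h_3y)\big|\,|K_{-B}(y)|\,dy\\&\le C\lambda\,\big(\rho+\rho^{-1}\delta_*^2\big)\big(1+h_3^m\rho^{\theta-1}\big)\int(1+|y|^m)\,|K_{-B}(y)|\,dy.\end{aligned}$$

By (4.5), the last integral is at most $Ch_3^{-\beta}$. This proves (3.4). ∎

# APPENDIX: PROOF OF PROPOSITION 3.3

The idea is to give $f_L$ an oscillation that the kernel cannot detect, and to cancel that oscillation in $b=af_L$. Nothing here is used in Section 4.

**Construction.** Let $\eta$ be standard normal, and let $f_B^{\rm Ft}(t)=f_C^{\rm Ft}(t)=(1+t^2)^{-1}$. Let $K^{\rm Ft}$ be even and infinitely differentiable, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $[-1,1]$. These choices satisfy (4.6)(a)–(c) of CDH with $\alpha=\beta=2$ and $\gamma=1$, so that $m=3$. Take $h_1=h_3=1$, $\rho=n^{-1/2}$ and $\mathcal R=[-1,1]$.

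Let $p$ be the density with characteristic function $e^{-|t|}\max(1-4|t|,0)$. It is the convolution of a Cauchy density with a Fejér density, so $p(x)\ge C^{-1}(1+|x|)^{-2}$. Since $p=K*p$, it and all its derivatives are bounded and integrable. Put

$$w(x)=\big(1+\tfrac12\cos2x\big)^{-1},\qquad f_L=p/w,\qquad g=n^{1/2}\{pw-(pw)''\}.$$

As $p^{\rm Ft}(\pm2)=0$, the function $f_L$ is a density, and it satisfies (3.2) with $\xi=2$. Take $\lambda=c\,n^{1/2}$, with the constant $c\ge1$ so large that $\|g\|_\infty$, $\int|g|$ and $n^{1/2}\|p\|_\infty$ are all at most $\lambda$. All the assumptions of CDH now hold. Comparing Fourier transforms gives $a=n^{1/2}pw$, and hence $b=n^{1/2}p^2$.

**The right-hand side of (3.5).** For each integer $j\ne0$, the Fourier transform of $p(x)e^{2ijx}$ vanishes on $[-1,1]$. Convolution with $K$ or $K_{-B}$ therefore annihilates this function, and in particular $K*f_L=p$. Also $K*b=b$, because $b^{\rm Ft}$ vanishes outside $[-\frac12,\frac12]$.

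By the definition of $K_C$, we have $E\{K_C(u-W)\,|\,L\}=K(u-L)$. Since $Y$ and $W$ are independent given $L$,

$$E\widehat f_L=K*f_L=p,\qquad E\widehat b=K*b=n^{1/2}p^2. \tag{A.1}$$

Thus $\text{bias}_b=0$, and $\text{bias}_f=p-f_L$ does not depend on $n$. Hence $\delta\asymp n^{-1/2}$, and the right-hand side of (3.5) is bounded.

**The left-hand side of (3.5).** Put

$$\kappa=(K_{-B}*p)(0)=\frac1{2\pi}\int(1+t^2)\,p^{\rm Ft}(t)\,dt>0.$$

The function $w$ has an absolutely convergent Fourier series in the functions $e^{2ijx}$, with constant term $2/\sqrt3$. So, by (4.6),

$$g(0)+\text{bias}_g(0)=(K_{-B}*a)(0)=\frac2{\sqrt3}\,\kappa\,n^{1/2}. \tag{A.2}$$

The derivation of (4.1) used only that $f_L\ge0$ and $|a|\le\lambda$. We may therefore apply it with $p$ and $n^{1/2}p$ in place of $f_L$ and $a$. By (A.1) and (4.2), the corresponding $D$ satisfies $ED^2\le C/n$. Hence

$$E\big|\widehat a(u)-n^{1/2}p(u)\big|\le C/p(u)\le C(1+|u|)^2.$$

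Integrating against $|K_{-B}(-u)|$ and using (4.5) gives $E|\widehat g(0)-\kappa n^{1/2}|\le C$. With (A.2), this yields

$$E\big|\widehat g(0)-g(0)-\text{bias}_g(0)\big|\ge\Big(\frac2{\sqrt3}-1\Big)\kappa\,n^{1/2}-C,$$

which diverges. ∎
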